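# Estimating Entropy on Data Streams by Sampling Evictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the one-pass entropy estimation theorem of Chakrabarti, Do Ba and Muthukrishnan. The input is an insertion-only stream of known length $m$, fixed independently of the algorithm's coins. We pass it through a Misra–Gries buffer and sample the tokens that the buffer evicts. The analysis consists of a telescoping sum, the concavity of entropy and a Chernoff bound. It never identifies a most frequent item or estimates its frequency, and it does not separate low entropy from high entropy.

A buffer of $m^{2\alpha}$ counters gives all three guarantees of the original theorem, within its space bound. A buffer of one counter gives a $(1\pm\varepsilon)$-approximation with probability $1-\delta$ in $O(\varepsilon^{-2}\log(1/\delta)\log m)$ words. This is the later bound of Chakrabarti, Cormode and McGregor.

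## 1 Introduction

Let $A=\langle a_1,\dots,a_m\rangle$ be a stream of *tokens*, each a copy of an *item* in $\{1,\dots,n\}$. Suppose that item $i$ occurs $m_i$ times and that $F_0$ distinct items occur. Write $\lg$ for $\log_2$ and put $0\lg 0=0$. The *entropy norm* and the *empirical entropy* of $A$ are

$$F_H:=\sum_i m_i\lg m_i,\qquad H:=\lg m-F_H/m. \tag{1}$$

Let $k:=m-\max_i m_i$. The main theorem of Chakrabarti, Do Ba and Muthukrishnan [4, Theorem 3.1] provides, for each $\alpha>0$, a one-pass algorithm that uses

$$O\!\left(\varepsilon^{-2}\log(1/\delta)\,m^{2\alpha}\log^2 m\,(\log m+\log n)\right) \tag{2}$$

bits. Its output equals $H$ when $k\le m^{2\alpha}-1$. When $k\ge m^{1-\alpha}$, the relative error is below $\varepsilon$ with probability at least $1-2\delta$. In the remaining case the output is a $(1/\alpha)$-approximation.

We derive all three guarantees from one estimator (see Theorem 3.1 and Corollary 3.3). In our version the second guarantee holds whenever $H>0$, and the third holds with probability one. The same estimator achieves in one pass what [4, Theorem 3.4] achieves in two (see Corollary 3.4). Section 2 sets up the sampling tools and, as an illustration, recovers the entropy norm bound of [4, Theorem 2.2]. We do not revisit the refinement and the lower bound in [4, Theorems 2.3 and 2.4].

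Throughout, $0<\varepsilon\le1$, $0<\delta\le1/2$, and a *word* is $O(\log m+\log n)$ bits. The stream is fixed independently of the algorithm's coins, and its length $m\ge2$ is known, as in [4, Theorem 3.1]. Our algorithms store only integers and output an explicit real expression in them. As in [4], we ignore rounding in that expression and allow coins of bias $1/j$.

### 1.1 Background and Motivation

Streaming entropy is used to detect anomalies in network traffic; see [4] for references. The mathematical difficulty lies in streams dominated by one item. There $H$ can be as small as about $(\lg m)/m$, so an estimator based on a uniformly random token has a tiny mean compared with its range.

Our approach is to reorder the stream, which does not change $H$. The majority vote algorithm of Boyer and Moore [3] repeatedly discards two different tokens, and it finishes holding copies of a single item. Think of the discarded pairs as coming first and the leftover copies as coming last. Charge each token the amount by which it increases the total entropy (length times entropy) of the suffix that follows it.

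The charges sum to $mH$, and each lies between $0$ and $2\lg m$. The leftover copies are charged nothing, while each discarded pair is charged at least two bits. A random *discarded* token therefore has expected charge at least $1$, however small $H$ is. So $O(\varepsilon^{-2}\log(1/\delta)\log m)$ samples suffice.

### 1.2 Related Work and Comparison to This Work

The proof in [4] combines a sampling estimator, a table of exact counts and a Count-Min sketch, and it treats three ranges of $k$ separately.

The closest work, and the simplest earlier proof we know, is that of Chakrabarti, Cormode and McGregor [5]. They obtain a $(1\pm\varepsilon)$-approximation in one pass with $O(\varepsilon^{-2}\log(1/\delta)\log m)$ words. Their argument has the following parts:

- an estimator that can be negative, with a correspondingly shifted tail bound;
- coupled primary and backup samples, which let them sample from the stream with its majority item deleted, although that item is known only at the end;
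- a Misra–Gries summary, with an error bound strong enough to approximate $k$ multiplicatively;
- separate analyses with and without a majority item, the first of which tracks the effect of the error in $k$.

Our estimator is nonnegative, and the other three parts disappear. In particular, we use no accuracy guarantee for the Misra–Gries counters. We need only the fact that each evicted batch consists of distinct items.

Separate treatment of a dominant item persists in later work on distributed monitoring [6] and on quantum streaming [9]. Bhuvanagiri and Ganguly [2] and Harvey, Nelson and Onak [10] handle deletions, which we do not, by hierarchical sampling and by interpolation of frequency moments respectively. The multiplicative algorithm of [10] also isolates a dominant item. Clifford and Cosma [7] give a simple sketch based on stable distributions, with additive error.

Our ingredients are classical. The sampler and the use of telescoping sums are due to Alon, Matias and Szegedy [1], and were applied to entropy in [4, 5]. Removing groups of distinct items is the idea of Boyer and Moore [3] and of Misra and Gries [12]. Filtering frequent items before a sketch appears, for frequency estimation, in Augmented Sketch [13]. Our charges resemble the per-symbol costs of enumerative coding [8]. The contribution here is to sample the evictions and measure them against suffixes of the reordered stream, a combination we have not found in earlier work.

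## 2 Estimating the Entropy Norm

Put $f(x):=x\lg x$ and $g(r):=f(r)-f(r-1)$. For every integer $r\ge1$,

$$0\le g(r)\le 2\lg r. \tag{3}$$

Indeed, $g(1)=0$ and $g(2)=2$. For $r\ge3$ we have $g(r)=\lg r+(r-1)\lg\left(1+\frac1{r-1}\right)$, and the last term lies between $0$ and $\lg e\le\lg r$.

The only result we import is the standard Chernoff–Hoeffding bound [11]: a sum $S$ of independent $[0,1]$-valued random variables satisfies $\Pr[\,|S-\mathrm E S|\ge\varepsilon\,\mathrm E S\,]\le2\exp(-\varepsilon^2\,\mathrm E S/3)$.

**Lemma 2.1.** *Let $X$ have mean $\mu>0$ and take values in $[0,\rho\mu]$. The average $\bar X$ of*

$$t(\rho):=\lceil 3\rho\,\varepsilon^{-2}\ln(2/\delta)\rceil$$

*independent copies of $X$ satisfies $\Pr[\,|\bar X-\mu|\ge\varepsilon\mu\,]\le\delta$.*

*Proof.* Apply the bound to the copies of $X/(\rho\mu)$, whose sum has mean $t(\rho)/\rho$. ∎

The following sampler, from [1], occupies $O(1)$ words and does not need the length of its input in advance.

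> **Algorithm 1: Sampler**
>
> **Input:** tokens $b_1,b_2,\dots$
>
> On receiving $b_j$, with probability $1/j$ set $(p,x,r)\leftarrow(j,b_j,1)$. Otherwise, if $b_j=x$, increase $r$ by one.

After $N\ge1$ tokens, the position $p$ is uniform on $\{1,\dots,N\}$, because $\frac1q\prod_{j=q+1}^N(1-\frac1j)=\frac1N$ for every $q\le N$. Moreover $x=b_p$, and $r$ counts the copies of $x$ among $b_p,\dots,b_N$.

**Theorem 2.2** ([4, Theorem 2.2])**.** *Given $\Delta>0$ with $F_H\ge m/\Delta$, one pass and $O(\Delta\,\varepsilon^{-2}\log(1/\delta)\log m)$ words suffice to estimate $F_H$ to within $\varepsilon F_H$ with probability at least $1-\delta$.*

*Proof.* Run the sampler on $A$ and take $X=m\,g(r)$, the estimator of [4]. Then $\mathrm E[X]=\sum_i\sum_{s=1}^{m_i}g(s)=F_H$. By (3), $0\le X\le2m\lg m\le(2\Delta\lg m)F_H$. Apply Lemma 2.1 with $\rho=2\Delta\lg m$. ∎

## 3 Estimating the Empirical Entropy

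For a sequence $\sigma$ in which item $i$ occurs $c_i$ times, define its *total entropy* by

$$\Phi(\sigma):=f(|\sigma|)-\sum_i f(c_i). \tag{4}$$

This is $|\sigma|$ times the empirical entropy of $\sigma$, and it is zero if $\sigma$ is empty. It is nonnegative and does not depend on the order of the tokens.

The algorithm has one parameter, an integer $\ell$ with $1\le\ell\le m$. Set

$$\lambda:=\lg(\ell+1),\qquad\rho:=\frac{2\lg m}{\lambda}\ge1.$$

The buffer $R$ is a multiset, stored as (item, count) pairs, and $R[x]$ denotes the count of $x$ in it.

> **Algorithm 2: Estimation of Entropy**
>
> **Input:** a stream $A$ of length $m$
> **Output:** an estimate $Z$ of $H$
>
> 1. Start with an empty buffer $R$ and $t(\rho)$ independent samplers.
> 2. Insert each arriving token into $R$. Whenever $R$ holds $\ell+1$ distinct items, evict one copy of each, and feed this *batch* to every sampler in increasing order of item.
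> 3. At the end, let $N$ be the number of evicted tokens. If $N=0$, return $Z=\Phi(R)/m$.
> 4. Otherwise, from each sampler's state $(p,x,r)$ compute
> $$X=g(m-p+1)-g(r+R[x]).$$
> Let $\bar X$ be the average of these values and let $Y=\max\{\bar X,\lambda\}$. Return
> $$Z=\frac{\Phi(R)+NY}{m}.$$

**Theorem 3.1.** *Algorithm 2 makes one pass and uses $O(\ell+\rho\,\varepsilon^{-2}\log(1/\delta))$ words. Its output has the following properties.*

1. *If $F_0\le\ell$, then $Z=H$.*
2. *If $H>0$, then $\Pr[\,|Z-H|\ge\varepsilon H\,]\le\delta$.*
3. *For every stream and every outcome of the coins, $H/\rho\le Z\le\rho H$.*

**Remark.** Taking the maximum with $\lambda$ is needed only for Property 3.

The proof uses one fact about entropy.

**Lemma 3.2.** *The concatenation $\sigma\tau$ of two sequences satisfies $\Phi(\sigma\tau)\ge\Phi(\sigma)+\Phi(\tau)$.*

*Proof.* We may assume that both sequences are nonempty. The empirical distribution of $\sigma\tau$ is the mixture of those of $\sigma$ and $\tau$, with weights $|\sigma|/|\sigma\tau|$ and $|\tau|/|\sigma\tau|$. Entropy is concave because $-f$ is. Multiply the resulting inequality by $|\sigma\tau|$. ∎

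*Proof of Theorem 3.1.* An eviction removes the only copy of the item that triggered it. So the buffer never holds more than $\ell+1$ distinct items, which gives the space bound.

PROPERTY 1: If $F_0\le\ell$, then $N=0$. Whenever $N=0$, the buffer contains the whole stream, so $Z=H$ and all three properties hold.

Assume from now on that $N>0$. List the evicted tokens in order as $b_1,\dots,b_N$, and then list the final contents of $R$ as $b_{N+1},\dots,b_m$. This list is a permutation of $A$ and does not depend on the coins. Write $B_p:=\langle b_p,\dots,b_m\rangle$, so that $\Phi(B_1)=mH$ and $\Phi(B_{N+1})=\Phi(R)$.

Consider a sampler with final state $(p,x,r)$. The suffix $B_p$ has length $m-p+1$ and contains $r+R[x]$ copies of its first token $x$. Deleting that token reduces both numbers by one and changes no other count. By (4),

$$X=\Phi(B_p)-\Phi(B_{p+1}). \tag{5}$$

Since $p$ is uniform on $\{1,\dots,N\}$, the mean $\mu:=\mathrm E[X]$ telescopes, and we get

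$$mH=\Phi(R)+N\mu. \tag{6}$$

Next, $X\ge0$ by (5) and Lemma 3.2, and $X\le2\lg m=\rho\lambda$ by (3). Each batch consists of $\ell+1$ distinct items, so its total entropy is $(\ell+1)\lambda$. Applying Lemma 3.2 to the $N/(\ell+1)$ batches and $R$ gives $mH\ge N\lambda+\Phi(R)$. Comparing this with (6), we conclude that

$$0\le X\le\rho\lambda\qquad\text{and}\qquad\mu\ge\lambda. \tag{7}$$

PROPERTY 2: By (7), $X\in[0,\rho\mu]$. Lemma 2.1 then gives $|\bar X-\mu|<\varepsilon\mu$ with probability at least $1-\delta$. Since $\lambda\le\mu$, we have $|Y-\mu|\le|\bar X-\mu|$. On this event, (6) yields

$$|Z-H|=\frac Nm\,|Y-\mu|<\varepsilon\,\frac{N\mu}m\le\varepsilon H.$$

PROPERTY 3: By (7), both $Y$ and $\mu$ lie in $[\lambda,\rho\lambda]$, so they are within a factor $\rho$ of each other. This remains true after multiplying both by $N$ and adding $\Phi(R)\ge0$. The resulting numbers are $mZ$ and $mH$. ∎

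The theorem of [4] follows by choosing $\ell$.

**Corollary 3.3** ([4, Theorem 3.1], strengthened)**.** *Let $\alpha>0$ and $\ell=\min\{m,\lfloor m^{2\alpha}\rfloor\}$. Then Algorithm 2 uses*

$$O\!\left(\left(m^{2\alpha}+\varepsilon^{-2}\log(1/\delta)\log m\right)(\log m+\log n)\right)$$

*bits, which is within (2), and the following hold.*

1. *If $k\le m^{2\alpha}-1$, then $Z=H$.*
2. *If $k\ge1$, and in particular if $k\ge m^{1-\alpha}$, then $\Pr[\,|Z-H|\ge\varepsilon H\,]\le\delta$.*
3. *If $k>m^{2\alpha}-1$, then $\alpha H\le Z\le H/\alpha$ with probability one.*

*Proof.* The space bound follows from $\rho\le2\lg m$. In case 1, the integer $F_0$ satisfies $F_0\le k+1\le\min\{m,m^{2\alpha}\}$, so $F_0\le\ell$. In case 2, at least two items occur, so $H>0$. In case 3, the inequality $k\le m-1$ forces $m^{2\alpha}<m$. Hence $\ell+1>m^{2\alpha}$, and so $\rho\le1/\alpha$. Now apply the corresponding part of Theorem 3.1. ∎

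**Remark.** Parts 2 and 3 both apply in the intermediate range of [4]. There the output is always within a factor $1/\alpha$ of $H$, and with probability at least $1-\delta$ it also lies between $(1-\varepsilon)H$ and $(1+\varepsilon)H$.

**Corollary 3.4** (the bound of [5])**.** *With $\ell=1$, Algorithm 2 makes one pass and uses $O(\varepsilon^{-2}\log(1/\delta)\log m)$ words. On every stream, $|Z-H|\le\varepsilon H$ with probability at least $1-\delta$.*

*Proof.* Here $\rho=2\lg m$. Use Property 2 if $H>0$. If $H=0$, then $F_0=1$ and Property 1 applies. ∎

This also implies the guarantee of [4, Theorem 3.4], whose algorithm makes two passes and stores $O(\varepsilon^{-2}\log(1/\delta)\log^2m)$ words.

## 4 Conclusions

The tokens that a Misra–Gries summary normally discards are the right ones to sample for entropy. The summary's own contribution is known exactly, and the evicted tokens contribute at least $\lg(\ell+1)$ bits each on average. This removes the need to treat low-entropy streams separately. The argument depends on each token being either evicted once or kept to the end, so it does not cover deletions. It would be interesting to find an equally short proof in that setting.

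## References

[1] N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 58(1):137–147, 1999.

[2] L. Bhuvanagiri and S. Ganguly. Estimating entropy over data streams. *Proc. ESA*, LNCS 4168, 148–159, 2006.

[3] R. Boyer and J. Moore. MJRTY: A fast majority vote algorithm. Technical Report ICSCA-CMP-32, University of Texas at Austin, 1982.

[4] A. Chakrabarti, K. Do Ba and S. Muthukrishnan. Estimating entropy and entropy norm on data streams. Version of April 19, 2006.

[5] A. Chakrabarti, G. Cormode and A. McGregor. A near-optimal algorithm for estimating the entropy of a stream. *ACM Trans. Algorithms*, 6(3), 2010. Preliminary version in *Proc. SODA*, 2007.

[6] J. Chen and Q. Zhang. Improved algorithms for distributed entropy monitoring. arXiv:1409.4843.

[7] P. Clifford and I. A. Cosma. A simple sketching algorithm for entropy estimation. arXiv:0908.3961.

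[8] T. M. Cover. Enumerative source encoding. *IEEE Trans. Inform. Theory*, 19(1):73–77, 1973.

[9] W. Feng, Y. Xu, L. Li, G. Guo and S. Lin. Exponential quantum space advantage for Shannon entropy estimation in data streams. arXiv:2604.18014, 2026.

[10] N. J. A. Harvey, J. Nelson and K. Onak. Sketching and streaming entropy via approximation theory. *Proc. FOCS*, 2008. arXiv:0804.4138.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58(301):13–30, 1963.

[12] J. Misra and D. Gries. Finding repeated elements. *Sci. Comput. Programming*, 2(2):143–152, 1982.

[13] P. Roy, A. Khan and G. Alonso. Augmented Sketch: Faster and more accurate stream processing. *Proc. ACM SIGMOD*, 2016.
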